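# Transfer Learning of Graph Neural Networks with Ego-tree Vocabularies: Polynomial Distortion in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transferable graph neural network (GNN) should be *stable*, giving similar embeddings to similar ego-graphs, and *informative*, keeping different ego-graphs apart. Existing transfer bounds control the first property and hold equally for untrained networks, so they do not explain what pre-training achieves. We study both properties for the depth-$k$ trees seen by message passing, under their nested transport distance. Firstly, for every source distribution on trees of size at most $n$, we build a randomized message-passing encoder from $O(kn/\delta)$ unlabeled samples. It is stable in expectation on all trees. With probability $1-\delta$, it preserves the distance between any given tree of that size and a fresh source tree up to a factor $O(k^2\log^2(n/\delta))$. At bounded degree this is polynomial in $k$, whereas a stable $\ell_1$ or Euclidean encoder chosen independently of the source can be forced to lose a factor exponential in $k$. Secondly, one encoder can serve $Q$ source distributions at a cost linear in $\log Q$, and this exponent is optimal. Thirdly, we determine how much mutual information a stable $b$-bit code can retain, up to three bits and a change of resolution polynomial in $k$, $\log n$ and $b$.

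## 1 Introduction

Training a GNN on one graph and reusing it on others saves both labels and computation. Zhu et al. [1] proposed an influential framework for this setting. They regard a graph as a distribution of $k$-hop ego-graphs, and pre-train an encoder by ego-graph information maximization (EGI). They then bound the change of its loss between two graphs by an average distance between ego-graphs. In their experiments, transfer counts as positive when the pre-trained encoder beats an untrained one.

Their analysis leaves this comparison open. The bound comes from a Lipschitz estimate that holds for any bounded weights, trained or not, with a constant that can grow exponentially in $k$. Shrinking the weights improves the bound but erases the information that pre-training was meant to capture. The underlying question is therefore whether one encoder can be stable and informative at once, and whether pre-training is what makes this possible.

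We answer both parts for the ego-trees seen by message passing. We design an encoder that learns a *vocabulary* of subtrees at each layer (§3.1). We prove that its distortion, the ratio between stability and informativeness, is polynomial in the depth and in the logarithm of the tree size (§3.2). The only assumption on the source is this size bound. In particular, the distortion depends neither on the number of nodes in the graph nor on the feature dimension.

The theorem yields guarantees for shifted targets, for direct transfer of Lipschitz tasks, and for information maximization under a stability constraint. In §4 we construct hard sources. They show that without pre-training the distortion is exponential in $k$, even with scalar features and at most eight children per node.

## 2 Related Work

Most transferability theory bounds how much the output of a fixed network changes between graphs that approximate a common object [2, 3, 4]. Recent work takes this approach for graph foundation models [5]. The tree mover's distance [6] and the Weisfeiler–Lehman distance [7] are natural metrics for such estimates. Upper bounds on output changes do not show that the output remains informative.

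Two-sided estimates were posed as a goal for the field in [8]. SortMPNN [9] and FSW-GNN [10] are bi-Lipschitz on graphs of bounded size, but those results do not give distortion polynomial in the depth.

In metric geometry, our guarantee is a form of average distortion [11]. No bound independent of the number of points holds for general metrics, because of expanders [12]. Naor's average John theorem [13] covers normed spaces, with a bound depending on the dimension.

The closest work is by Jayaram, Waingarten and Zhang [14]. They give data-dependent hashing for one level of earth mover's distance on $s$-point sets, with approximation $\tilde O(\log s)$. This is better than our bound at $k=1$. We borrow their idea of treating elements near a sample differently from rare ones. Composing one-level embeddings, however, multiplies their losses. Our contribution is a construction in which the losses of the layers add.

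## 3 Stable and Informative Graph Neural Networks

### 3.1 Transferable GNN via layer-wise vocabularies

We work in the direct-transfer setting: an encoder is pre-trained without labels and then frozen.

**Definition 3.1 (Ego-tree).** Let $\mathcal T_j$ be the set of finite unordered rooted trees with all leaves at depth $j$ and a feature in $\mathbb R^p$ at each node. For $u\in\mathcal T_j$, let $x_u$ be its root feature and $P_u$ the law of the subtree at a uniformly random child. The *size* of a tree is its number of distinct subtrees, where a subtree consists of a node and all its descendants. The *ego-tree* of a graph node is the element of $\mathcal T_k$ obtained by unrolling $k$ rounds of message passing, with dead ends extended by blank nodes.

The size of an ego-tree is $O(k)$ times the number of nodes in the $k$-hop ego-graph. It is also at most $q^{k+1}$ if every node has at most $q\ge2$ children. Following [1], we represent a graph by the law of the ego-tree of a random node. All laws on trees below are finitely supported.

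**Definition 3.2 (Tree distance).** On $\mathcal T_0$ let $d(u,v)=\|x_u-x_v\|_1$. On $\mathcal T_j$ let
$$d(u,v)=\|x_u-x_v\|_1+W(P_u,P_v),$$
where $W$ is the 1-Wasserstein distance with ground cost $d$.

This pseudometric is the mean-aggregation form of the distances in [6, 7]. The sum-aggregation form is a special case: pad every node to $q$ children with blank trees, and rescale the features according to depth.

**Definition 3.3 (Stable and informative encoders).** An encoder is a random map $\Psi$ from $\mathcal T_k$ to finitely supported real vectors. It is *stable* if
$$\mathbb E\|\Psi(g)-\Psi(g')\|_1\le d(g,g')\qquad\text{for all }g,g'\in\mathcal T_k.$$
Let $\nu$ be a law on trees of size at most $n$. The encoder is *$(D,\delta)$-informative on $\nu$* if, for every $g\in\mathcal T_k$ of size at most $n$,
$$\Pr\big[\,d(g,g')\le D\,\|\Psi(g)-\Psi(g')\|_1\,\big]\ge1-\delta,$$
where $g'\sim\nu$ is independent of $\Psi$. We call $D$ the distortion.

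Stability is required on all trees because the target graph is unknown. Informativeness is tested against an independent sample, like the negative pairs in EGI.

**Vocabulary pre-training.** Fix $k\ge1$, a source law $\mu$ on trees of size at most $n$, a coverage parameter $\kappa\ge1$, and $\delta\in(0,\frac12]$. Set
$$N=\lceil 2n\kappa/\delta\rceil,\qquad \eta=\frac1{k+1},\qquad \lambda=\ln\frac{2n^2}{\delta},$$
$$L=\frac{105\,(1+\ln(nN))}{\eta},\qquad K=7(k+1)\lambda L.$$

We use two random devices, constructed in Appendix A.1.

- A *rounding* for a finite vocabulary $Z$ sends each tree $u$ to a nearly closest word $\rho(u)\in Z$. It also supplies a vector $\tau(u)$ whose averages control transport between words (Lemma A.1).
- A *fingerprint* for a finite set $A$ of vectors sends each vector $a$ to a vector $\varphi(a)$ with at most one nonzero entry. The entry is comparable to the distance from $a$ to $A$, and its position is a hash of $a$ (Lemma A.2).

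For $j=0,\dots,k$, perform the following steps with fresh random coins.

1. For $u\in\mathcal T_j$, let $\tilde u$ be $u$ with every child subtree $c$ replaced by $\rho_{j-1}(c)$. Define
$$a_j(u)=\big(x_u,\ \mathbb E_{c\sim P_u}\tau_{j-1}(c)\big).$$
For $j=0$, put $\tilde u=u$ and $a_0(u)=x_u$.
2. Draw a fresh batch of $N$ independent trees from $\mu$. Let $S_j$ be the set of their subtrees of height $j$.
3. Let $Z_j=\{\tilde v:v\in S_j\}$ and $r_j(u)=d(u,Z_j)$. Draw a rounding $(\rho_j,\tau_j)$ for $Z_j$.
4. Draw a fingerprint $\varphi_j$ for $a_j(S_j)$. Define the *residual*
$$s_j(u)=\min_{v\in S_j}\|a_j(u)-a_j(v)\|_1.$$

Given $g\in\mathcal T_k$, let $g=u_k,u_{k-1},\dots,u_0$ be the *random descent*, which moves to a uniformly random child at each step. Write $\mathbb E_g$ for the average over this descent. The encoder is
$$\Psi(g)=\frac1K\Big(\tau_k(g),\ r_k(g),\ F_0(g),\dots,F_k(g)\Big),\qquad F_j(g)=\mathbb E_g\,\varphi_j(a_j(u_j)).\tag{1}$$
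Appendix B describes it as a message-passing network.

**Connection with existing work.** Tree vocabularies [15] and transport distances to templates [16] have been used in GNN design. The essential feature of our model is that $\rho_j$ is computed from the *true* distances $d(u,z)$, not from the rounded tree $\tilde u$. Sensitivity to the input therefore does not compound across layers. What rounding discards is recorded by the fingerprints, which reach the output through plain averaging.

### 3.2 Transferability analysis based on vocabulary residuals

Write $\nu\le\kappa\mu$ if $\nu(g)\le\kappa\mu(g)$ for every tree $g$.

**Theorem 3.1 (Pre-training).** *Let $\mu$ be any law on trees in $\mathcal T_k$ of size at most $n$. The encoder (1), built from $(k+1)N$ unlabeled samples, is stable. It is $(D,\delta)$-informative on every $\nu\le\kappa\mu$, with*
$$D=22K=O\Big(k^2\,\log\frac n\delta\,\log\frac{n\kappa}\delta\Big).$$

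*Proof.* See Appendix A.2. ∎

The proof has two steps. The distance from a tree to the top vocabulary is at most a constant times the *sum* of its average residuals. Each residual is then visible in the output, because a fresh tree is unlikely to match a given subtree better than the entire training batch does.

**Remark 1.** For bounded degree and fixed $\kappa,\delta$, the distortion is $O(k^4)$.

**Remark 2.** Stability holds for each fixed training sample. Viewing $\Psi(g)$ as a function of the coins gives, after a translation, a 1-Lipschitz map into $L_1$ determined by the sample. By Markov's inequality it is $(2D,2\delta)$-informative.

The next result needs no overlap between the supports of source and target.

**Corollary 3.2 (Transfer).** *Let $\Psi$ and $D$ be as in Theorem 3.1, and let $\nu\le\kappa\mu$. All trees below are drawn independently of each other and of $\Psi$.*

*(a) Let $\nu'$ be any law on $\mathcal T_k$, let $g$ have size at most $n$, and let $\xi>0$. For $g'\sim\nu'$, with probability at least $1-\delta-\xi$,*
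$$d(g,g')\le D\|\Psi(g)-\Psi(g')\|_1+(D+1)\,W(\nu,\nu')/\xi.$$

*(b) Let $g_1,\dots,g_m\sim\nu$ be labeled trees, and let $g$ come from any target law on trees of size at most $n$. Let $\hat g$ be a labeled tree whose embedding is nearest to $\Psi(g)$. For $\Lambda>0$, put $e^*=\mathbb E\min\{1,\Lambda\min_i d(g,g_i)\}$. Then*
$$\mathbb E\sup_y|y(\hat g)-y(g)|\le De^*+m\delta,$$
*where $y$ ranges over all $\Lambda$-Lipschitz tasks $\mathcal T_k\to[0,1]$.*

The quantity $e^*$ is the appropriate benchmark. Given the labeled trees, the tasks $0$ and $\min\{1,\Lambda\min_i d(\cdot,g_i)\}$ produce the same labels. Every predictor therefore has worst-case target error at least $e^*/2$, on average over the labeled trees.

We now turn to information maximization. A *$b$-bit code* is a random map $c:\mathcal T_k\to\{0,1\}^b$, with $b\ge1$. It is *$\beta$-stable* if $\Pr[c(g)\ne c(g')]\le\beta d(g,g')$ for all $g,g'$. Let $I_\nu(c)$ be the mutual information in bits between $g\sim\nu$ and $c(g)$, given $c$. With $B(g,r)$ the closed ball, define the information present at resolution $r$ by
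$$h_\nu(r)=\mathbb E_{g\sim\nu}\min\Big\{b,\ \log_2\frac1{\nu(B(g,r))}\Big\}.$$

**Theorem 3.3 (Stable information maximization).** *Let $\beta>0$.*

*(a) Every $\beta$-stable $b$-bit code satisfies, for all laws $\nu,\nu'$,*
$$I_\nu(c)\le h_\nu\Big(\frac1{2b\beta}\Big)+3,\qquad |I_\nu(c)-I_{\nu'}(c)|\le1+b\beta\,W(\nu,\nu').$$

*(b) Apply Theorem 3.1 with $\delta=2^{-b}$. Randomly hashing $\Psi$ gives a $\beta$-stable $b$-bit code such that, for all $\nu\le\kappa\mu$,*
$$I_\nu(c)\ge h_\nu\Big(\frac{Db}\beta\Big)-2.$$

The corollary and the theorem are proved in Appendix A.3.

**Use cases of Theorem 3.1.** To serve $Q$ graphs with one encoder, pre-train on their uniform mixture and take $\kappa=Q$. For fixed $k,n,\delta$, the distortion bound on each graph grows linearly in $\log Q$. Likewise, $\kappa=1/\alpha$ covers every community containing an $\alpha$-fraction of the source nodes, without knowing the communities in advance.

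**Limitations.** The encoder sees only ego-trees, and our distance is not the Laplacian distance of [1]. It uses transport aggregation and sampling, and we do not claim that gradient descent on the EGI loss finds it. The constants are large. For one graph with $V$ nodes, all available in advance, Bourgain's embedding [17] already has distortion $O(\log V)$. Our result is of interest when the guarantee must be independent of $V$ and hold on unseen nodes.

## 4 Hard Source Distributions

The following lower bounds apply to every stable encoder, regardless of architecture or running time. They also hold with the Euclidean norm on embeddings.

**Theorem 4.1 (Lower bounds).**

*(a) Let $q\ge2$, $\ell=\lfloor\log_2q\rfloor$ and $k\ell\ge34$. There is a source on $\mathcal T_k$, with at most $q$ children per node and features in $\mathbb R^{2k\ell}$, on which every stable $(D,\frac14)$-informative encoder has $D\ge k\ell/100$.*

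*(b) For every $k\ge2$ there is a finite family of sources, each uniform on two trees with scalar features and at most eight children per node, with the following property. A stable encoder that is $(D,\frac14)$-informative on all of them has*
$$D\ge\tfrac12(9/7)^{\lfloor k/2\rfloor}.$$

*(c) For every $\xi\in(0,1)$ there are integers $q,m\ge2$ with the following property. For each $j\ge1$ there are at most $Q=2^{m^j}$ sources on $\mathcal T_{2j}$, with scalar features and at most $q$ children per node, such that a stable encoder that is $(D,\frac14)$-informative on all of them has*
$$D\ge\tfrac12(\log_2Q)^{1-\xi}.$$

*Proof.* See Appendix A.4. ∎

**The benefit of pre-training.** An untrained encoder has the same law for every source. By (b), its distortion is exponential in $k$ on some source of degree eight. Theorem 3.1 gives $O(k^4)$ on every such source, and (a) shows that polynomial growth cannot be avoided in general.

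**The cost of coverage.** On the families in (c), Theorem 3.1 gives $O_\xi(\log Q\,(\log\log Q)^3)$. Thus no bound polynomial in $k$ and $\log n$ can have a smaller power of $\log Q$.

**Realization by graphs.** Direct each tree toward its root, and clone the roots in the right proportions until they form at least $80\%$ of all nodes. An encoder that is $(D,\frac15)$-informative on this graph is $(D,\frac14)$-informative on the original source.

Part (a) is the quotient argument of Khot and Naor [18], arranged as a tree. Parts (b) and (c) combine it with the concatenation used for quantum codes [19, 20]. Superpolylogarithmic $\ell_1$ distortion was recently announced for the related problem of string edit distance [21].

## 5 Conclusion

For ego-trees of bounded degree, unlabeled pre-training reduces the worst-case distortion of stable encoders from exponential to polynomial in the depth. The optimal exponent lies between one and four and remains open. It would also be valuable to obtain the same guarantee for standard architectures trained by gradient descent.

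## A Theory Details

Unmarked norms are $\ell_1$ norms. For a law $P$, write $P\tau=\mathbb E_{u\sim P}\tau(u)$.

### A.1 Roundings and fingerprints

We use two standard tools.

**Random scales.** Let $\mathcal S=\{2^{i+U}:i\in\mathbb Z\}$, with $U$ uniform on $[0,1)$. For a measurable $I\subset[0,\infty)$, a change of variables gives
$$\mathbb E\sum_{t\in\mathcal S\cap I}t=\frac{|I|}{\ln2}\le\frac32|I|.\tag{2}$$

**Random grids.** Let $H_w(a)=(\lfloor a_i/w+\theta_i\rfloor)_i$, with independent $\theta_i$ uniform on $[0,1)$. Two vectors agree in coordinate $i$ of $H_w$ with probability $(1-|a_i-a_i'|/w)_+$. Hence
$$\Pr[H_w(a)\ne H_w(a')]\le\frac{\|a-a'\|}w,\qquad \Pr[H_w(a)=H_w(a')]\le e^{-\|a-a'\|/w}.\tag{3}$$

The first lemma adapts the random partitions of [22, 23]. The factor $1+\eta$ matters because it is paid once per layer.

**Lemma A.1 (Rounding).** *Let $Z$ be a nonempty set of at most $M$ points in a pseudometric space. Let $r(u)=d(u,Z)$ and $\eta\in(0,1]$. There are random maps $\rho$ into $Z$ and $\tau$ into a finite-dimensional $\ell_1$ space such that:*

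*(a) $d(u,\rho(u))\le(1+\eta)r(u)$ for all $u$;*

*(b) $W(\rho_\#P,\rho_\#P')\le\|P\tau-P'\tau\|$ for all finitely supported laws $P,P'$;*

*(c) $\mathbb E\|\tau(u)-\tau(v)\|\le105\,\eta^{-1}(1+\ln M)\,d(u,v)$ for all $u,v$.*

*Proof.* Draw $\mathcal S$ and an independent uniformly random order on $Z$. Put $e_z(u)=d(u,z)-r(u)$, which is 2-Lipschitz in $u$. For $t>0$, let $\pi_t(u)$ be the first $z$ with $e_z(u)\le t$. Call $t\in\mathcal S$ *active for $u$* if $t>\eta r(u)/2$.

As $t$ decreases through the active scales, $\pi_t(u)$ starts at the first element of $Z$ and moves forward in the order. Its distinct values form a finite sequence, the *address* of $u$. Let $\rho(u)$ be its last entry.

If $r(u)>0$, the smallest active scale is at most $\eta r(u)$. If $r(u)=0$, all scales are active, so $d(u,\rho(u))=0$. This proves (a).

Form a rooted tree whose vertices are the increasing sequences that start at the first element of $Z$. Join $(z_1,\dots,z_i)$ to $(z_1,\dots,z_{i-1})$ by an edge of length $d(z_{i-1},z_i)$. Give $\tau(u)$ one coordinate per edge. It equals the edge length if the edge lies between the root and the address of $u$, and is zero otherwise.

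By the standard formula for transport on a tree (see [24]), $\|P\tau-P'\tau\|$ is the optimal cost of transport between the two laws of addresses. By the triangle inequality, the tree distance between two addresses is at least the distance between their last entries. This proves (b).

For (c), put $\varepsilon=d(u,v)$. Call a scale $t$ *disputed* if it is active for exactly one of $u,v$, or is active for both and $\pi_t(u)\ne\pi_t(v)$. If no scale is disputed, the addresses coincide. Otherwise let $t$ be the largest disputed scale. The addresses agree through scale $2t$, and the rest of the path of $u$ has length at most
$$\sum_{\substack{t'\le t\\ t'\text{ active for }u}}\big(2r(u)+3t'\big)\le\sum_{t'\in\mathcal S,\ t'\le t}\frac{7t'}\eta=\frac{14t}\eta.$$
The same holds for $v$. Thus $\|\tau(u)-\tau(v)\|$ is at most $28/\eta$ times the sum of all disputed scales.

Disputed scales of the first kind lie in a fixed interval of length at most $\varepsilon/2$. For the second kind, number the points of $Z$ by increasing $\min\{e_z(u),e_z(v)\}$. Let $z$ be the earlier of $\pi_t(u),\pi_t(v)$ in the random order, and let $i$ be its number. Then
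$$\min\{e_z(u),e_z(v)\}\le t<\max\{e_z(u),e_z(v)\},$$
which confines $t$ to an interval of length at most $2\varepsilon$. Moreover, $z$ precedes all points with smaller number. This event has probability $1/i$ and is independent of $\mathcal S$.

By (2), the expected sum of disputed scales is at most
$$\frac32\Big(\frac\varepsilon2+2\varepsilon\sum_{i\le M}\frac1i\Big)\le\frac{15}4(1+\ln M)\,\varepsilon.$$
Multiplying by $28/\eta$ proves (c). ∎

**Lemma A.2 (Fingerprint).** *Let $A$ be a nonempty finite subset of a finite-dimensional $\ell_1$ space. Let $s(a)$ be the distance from $a$ to $A$, and let $\lambda\ge1$. There is a random map $\varphi$ into nonnegative vectors with at most one nonzero entry such that:*

*(a) $\|\varphi(a)\|\ge s(a)/2$;*

*(b) $\mathbb E\|\varphi(a)-\varphi(a')\|\le5\lambda\|a-a'\|$;*

*(c) if $\|a-a'\|\ge s(a)$, the supports of $\varphi(a)$ and $\varphi(a')$ meet with probability at most $e^{-\lambda}$.*

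*Proof.* Draw random scales and independent grid shifts. If $s(a)=0$, put $\varphi(a)=0$. Otherwise let $t$ be the unique scale in the window $(s(a)/2,s(a)]$. Let $\varphi(a)$ have value $t$ in the coordinate indexed by $(t,H_{t/\lambda}(a))$. This gives (a).

Put $\varepsilon=\|a-a'\|$. Since $s$ is 1-Lipschitz, the symmetric difference of the windows of $a$ and $a'$ has length at most $3\varepsilon/2$. By (2), scales used by only one of the vectors contribute at most $9\varepsilon/4$ in expectation. By (3), a shared scale $t$ contributes at most $2t\cdot\lambda\varepsilon/t=2\lambda\varepsilon$. This proves (b).

In (c), the supports can meet only if the vectors share a scale $t\le s(a)\le\varepsilon$ and a cell of $H_{t/\lambda}$. By (3), this has probability at most $e^{-\lambda}$. ∎

### A.2 Proof for Theorem 3.1

Since $|Z_j|\le nN$, Lemma A.1(c) holds at every layer with constant $L$.

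**Stability.** Fix the training sample and take expectations over the coins. For $u,v\in\mathcal T_j$ with $j\ge1$, choose an optimal coupling of $P_u$ and $P_v$. It does not depend on the coins. Applying Lemma A.1(c) to each coupled pair, conditionally on $Z_{j-1}$, gives
$$\mathbb E\|a_j(u)-a_j(v)\|\le\|x_u-x_v\|+L\,W(P_u,P_v)\le L\,d(u,v).$$
The resulting bound also holds for $j=0$. Lemma A.2(b), applied conditionally on $a_j$, now gives
$$\mathbb E\|\varphi_j(a_j(u))-\varphi_j(a_j(v))\|\le5\lambda L\,d(u,v).$$

Couple the random descents $(u_j)$ of $g$ and $(v_j)$ of $g'$ optimally at each step. By Definition 3.2, the mean of $d(u_j,v_j)$ is at most $d(g,g')$ for every $j$. Therefore
$$\mathbb E\|F_j(g)-F_j(g')\|\le5\lambda L\,d(g,g').$$
The components $\tau_k$ and $r_k$ contribute at most $L\,d(g,g')$ and $d(g,g')$. Since $5(k+1)\lambda L+L+1\le K$, the encoder is stable.

**The residuals add.** By Lemma A.1(b), $d(\tilde u,\tilde v)\le\|a_j(u)-a_j(v)\|$ for all $u,v\in\mathcal T_j$. Hence $d(\tilde u,Z_j)\le s_j(u)$. Matching each child to its rounding and using Lemma A.1(a), we obtain, for $j\ge1$,
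$$r_j(u)\le d(u,\tilde u)+d(\tilde u,Z_j)\le(1+\eta)\,\mathbb E_{c\sim P_u}r_{j-1}(c)+s_j(u).$$
Also $r_0=s_0$ and $(1+\eta)^k\le e$. Thus, for every tree $g$ and every outcome of training,
$$r_k(g)\le e\sum_{j=0}^k\mathbb E_g\,s_j(u_j).\tag{4}$$

**The residuals are visible.** Fix $g$ of size at most $n$, and let $g'\sim\nu\le\kappa\mu$. Fix a subtree $u$ of $g$ of height $j$. Condition on the batches and coins of the layers below $j$, which determine $a_j$. For $h\in\mathcal T_k$, let
$$f(h)=\min\{\|a_j(u)-a_j(v)\|:\ v\text{ is a subtree of }h\text{ of height }j\}.$$
Then $s_j(u)$ is the minimum of $f$ over the $j$th batch.

If $g'$ had law $\mu$, it would be exchangeable with the $N$ trees of that batch. It would then be the strict minimizer with probability at most $1/(N+1)$. Since $\nu\le\kappa\mu$,
$$\Pr[f(g')<s_j(u)]\le\frac\kappa{N+1}\le\frac\delta{2n}.$$
Take a union bound over the distinct subtrees of $g$. With probability at least $1-\delta/2$,
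$$\|a_j(u)-a_j(v)\|\ge s_j(u)\tag{5}$$
for all $j$ and all subtrees $u$ of $g$ and $v$ of $g'$ of height $j$.

The fingerprint coins affect no vocabulary and no map $a_j$. Condition on everything else, and suppose that (5) holds. There are at most $n^2$ pairs $(u,v)$. By Lemma A.2(c), the two fingerprints in every pair have disjoint supports, except with probability at most $n^2e^{-\lambda}=\delta/2$.

So, with probability at least $1-\delta$, the vectors $F_j(g)$ and $F_j(g')$ have disjoint supports for every $j$. Nonnegativity and Lemma A.2(a) then give
$$\|F_j(g)-F_j(g')\|\ge\|F_j(g)\|\ge\tfrac12\,\mathbb E_g\,s_j(u_j).\tag{6}$$

**Combining the estimates.** Apply Lemma A.1(a), then Lemma A.1(b) to point masses, and finally (4) and (6):
$$\begin{aligned}
d(g,g')&\le2r_k(g)+2r_k(g')+\|\tau_k(g)-\tau_k(g')\|\\
&\le4r_k(g)+2|r_k(g)-r_k(g')|+\|\tau_k(g)-\tau_k(g')\|\\
&\le8e\sum_{j=0}^k\|F_j(g)-F_j(g')\|+2|r_k(g)-r_k(g')|+\|\tau_k(g)-\tau_k(g')\|\\
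&\le22K\,\|\Psi(g)-\Psi(g')\|.
\end{aligned}$$
This proves the theorem. ∎

### A.3 Proofs for Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* (a) Couple $g'$ optimally with $g''\sim\nu$, independently of $\Psi$. With probability at least $1-\delta$ we have $d(g,g'')\le D\|\Psi(g)-\Psi(g'')\|$, and then
$$d(g,g')\le D\|\Psi(g)-\Psi(g')\|+\big[D\|\Psi(g')-\Psi(g'')\|+d(g',g'')\big].$$
By stability, the bracket has expectation at most $(D+1)W(\nu,\nu')$. Apply Markov's inequality.

(b) Let $g^*$ be a labeled tree nearest to $g$ in the distance $d$. It does not depend on $\Psi$. Except with probability $m\delta$, the informativeness inequality holds for all pairs $(g,g_i)$. In that case
$$d(g,\hat g)\le D\|\Psi(g)-\Psi(\hat g)\|\le D\|\Psi(g)-\Psi(g^*)\|.$$
Every task then has error at most $\min\{1,\Lambda D\|\Psi(g)-\Psi(g^*)\|\}$. By concavity, stability and $D\ge1$, this has expectation at most $De^*$. On the exceptional event the error is at most one. ∎

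*Proof of Theorem 3.3.* Let $p_c$ be the law of $c(g)$ for $g\sim\nu$, given $c$. Then $I_\nu(c)=\mathbb E[-\log_2p_c(c(g))]$.

(a) Entropy is at most cross-entropy with the law $(p_c+2^{-b})/2$. Hence
$$I_\nu(c)\le1+\mathbb E\min\{b,-\log_2p_c(c(g))\}.$$
Put $r=1/(2b\beta)$ and fix $g$ in the support of $\nu$. The expected $\nu$-fraction of $B(g,r)$ whose code differs from $c(g)$ is at most $\beta r$. By Markov's inequality, $p_c(c(g))\ge\nu(B(g,r))/2$ except with probability $1/b$. The last expectation is therefore at most $h_\nu(r)+2$, which proves the first inequality.

For the second, couple $g\sim\nu$ and $g'\sim\nu'$ optimally. Given $c$, Fano's inequality bounds the difference between the entropies of $c(g)$ and $c(g')$ by $1+b\Pr[c(g)\ne c(g')\mid c]$. Average over $c$.

(b) Give each cell of an independent grid $H_{1/\beta}$ an independent uniform $b$-bit label. Let $c(g)$ be the label of the cell containing $\Psi(g)$. By (3) and stability, $c$ is $\beta$-stable.

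Put $r=Db/\beta$, fix $g$ in the support of $\nu$, and draw $g'\sim\nu$. If $c(g)=c(g')$, one of four events occurs:

- $g'\in B(g,r)$;
- the informativeness inequality fails;
- embeddings more than $b/\beta$ apart share a cell;
- two different cells share a label.

Each of the last three has probability at most $2^{-b}$. Thus
$$\mathbb E_c\,p_c(c(g))\le4\max\{\nu(B(g,r)),2^{-b}\}.$$
Apply Jensen's inequality to $-\log_2$ and average over $g$. ∎

### A.4 Proof for Theorem 4.1

On $\mathbb F_2^m$, write $|z|$ for Hamming weight and $\operatorname{dist}$ for Hamming distance. The following inequality is the Fourier argument of [18].

**Lemma A.3.** *Let $C\subset\mathbb F_2^m$ be a subspace. Let $T:\mathbb F_2^m\to\mathcal T_k$ be invariant under translation by $C$, with $d(T(y),T(y'))=\gamma\operatorname{dist}(y+y',C)$. Let $a\in\mathbb F_2^m$ and $s>0$, and suppose every $z\in C^\perp$ with $z\cdot a=1$ has $|z|\ge s$. Then every stable encoder satisfies, for uniform $y$,*
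$$\mathbb E\|\Psi(T(y+a))-\Psi(T(y))\|\le\gamma m/s.$$

*Proof.* Fix an outcome of $\Psi$. Both $\ell_1$ distances and Euclidean distances can be written as squared Hilbert distances. So there is a Hilbert-valued map $f$ with
$$\|f(y)-f(y')\|_2^2=\|\Psi(T(y))-\Psi(T(y'))\|.$$
It is $C$-invariant, so its Fourier transform is supported on $C^\perp$. Parseval's identity gives
$$E(v):=\mathbb E_y\|f(y+v)-f(y)\|_2^2=4\sum_{z\in C^\perp,\ z\cdot v=1}\|\hat f(z)\|_2^2.$$
Summing over the standard basis vectors,
$$\sum_iE(e_i)=4\sum_z|z|\,\|\hat f(z)\|_2^2\ge sE(a).$$
By stability, each $E(e_i)$ has expectation at most $\gamma$ over $\Psi$. ∎

**Codes.** Let $m$ be even. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points. Hence, for any subspace $V$ of dimension at most $m/2$ and uniform $a$,
$$\Pr[\operatorname{dist}(a,V)\le m/10]\le2^{-0.03m}<1.\tag{7}$$
Adjoining distant vectors one at a time gives a subspace of dimension $m/2$ whose nonzero words all have weight greater than $m/10$. Call its dual a *good code*. A good code also has dimension $m/2$.

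**Part (a).** Take $m=2k\ell$ and a good code $C=V_1\oplus\dots\oplus V_k$, with $\dim V_i=\ell$. The tree $T(y)$ branches over $c_i\in V_i$ at level $i$. Its internal features are zero, and its leaf features are $y+c_1+\dots+c_k$, viewed as vectors in $\{0,1\}^m$.

Translation by $C$ only permutes children, so $T$ is $C$-invariant. Moreover, $d(T(y),T(y'))=\operatorname{dist}(y+y',C)$. Indeed, every pair of leaves costs at least this much, and the matching induced by a best translation attains it.

Let the source be the law of $T(y)$ for uniform $y$. Lemma A.3 applies to every $a$ with $s=m/10$. Two independent source trees therefore have expected embedding distance at most $10$.

Since $m\ge68$, (7) shows that their tree distance exceeds $m/10$ with probability at least $3/4$. Together with informativeness, their embedding distance exceeds $m/(10D)$ with probability at least $1/2$. Thus $D\ge m/200=k\ell/100$.

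**Concatenation.** Suppose a subspace $C\subset\mathbb F_2^m$, a vector $a$ and a number $s>0$ satisfy
$$\operatorname{dist}(a,C)\ge s,\qquad |z|\ge s\ \text{ for all }z\in C^\perp\text{ with }z\cdot a=1.\tag{8}$$
Start from $C_0=\{0\}\subset\mathbb F_2$ and $a^{(0)}=1$. Divide $\mathbb F_2^{m^j}$ into $m$ blocks, and define
$$a^{(j)}=a\otimes a^{(j-1)},\qquad C_j=(C_{j-1})^m+\{c\otimes a^{(j-1)}:c\in C\}.$$

We check by induction that $(C_j,a^{(j)})$ satisfies (8) with $s^j$.

- For $c\in C$, the vector $(a+c)\otimes a^{(j-1)}$ has at least $s$ blocks equal to $a^{(j-1)}$. Each is at distance at least $s^{j-1}$ from $C_{j-1}$.
- Let $z=(z_1,\dots,z_m)\in C_j^\perp$ satisfy $z\cdot a^{(j)}=1$. Each $z_i$ lies in $C_{j-1}^\perp$. The vector $(z_i\cdot a^{(j-1)})_i$ lies in $C^\perp$ and has inner product one with $a$. So at least $s$ blocks have weight at least $s^{j-1}$.

Next we construct $T_j:\mathbb F_2^{m^j}\to\mathcal T_{2j}$. Let $T_0(y)$ be a leaf with feature $y\in\{0,1\}$. For $y=(y_1,\dots,y_m)$, define two trees with root feature zero:

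- $R(y)$ has the children $T_{j-1}(y_i)$, with $2i$ added to the root feature of the $i$th child;
- $T_j(y)$ has the children $R(y+c\otimes a^{(j-1)})$ for $c\in C$.

By induction, $T_j$ is $C_j$-invariant. We claim that
$$d(T_j(y),T_j(y'))=m^{-j}\operatorname{dist}(y+y',C_j).\tag{9}$$
This holds for $j=0$; assume it for $j-1$. Children of $R(y)$ and $R(y')$ with the same index are at distance at most one. Children with different indices are at distance at least one. Matching by index is therefore optimal, and
$$d(R(y),R(y'))=m^{-j}\operatorname{dist}\big(y+y',(C_{j-1})^m\big).$$
Every pair of children of $T_j(y)$ and $T_j(y')$ thus costs at least the right side of (9). The matching $c\mapsto c+c^*$, for a best $c^*\in C$, attains that cost. This proves (9).

Consider the at most $2^{m^j}$ sources that are uniform on $\{T_j(y),T_j(y+a^{(j)})\}$. If an encoder is $(D,\frac14)$-informative on such a source, the informativeness inequality holds for its two distinct trees with probability at least $1/2$. By (9), their expected embedding distance is then at least $(s/m)^j/(2D)$.

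Lemma A.3 bounds the average of this expectation over $y$ by $s^{-j}$. A stable encoder that is informative on all these sources therefore has
$$D\ge\tfrac12(s^2/m)^j.\tag{10}$$

**Part (b).** Let $C$ be the $[7,3]$ simplex code and $a$ the all-ones vector. The words of $a+C$ have weight three or seven, and $C^\perp$ is the Hamming code, of minimum distance three. So (8) holds with $s=3$, and every node has at most eight children. Apply (10) with $j=\lfloor k/2\rfloor$, adding one node above the root if $k$ is odd.

**Part (c).** Choose an even $m$ with $m^\xi\ge100$. Take a good code $C$ and, by (7), a vector $a$ at distance greater than $m/10$ from it. Then (8) holds with $s=m/10$, and $s^2/m\ge m^{1-\xi}$. Every node has at most $q=2^{m/2}$ children. With $Q=2^{m^j}$, inequality (10) gives $D\ge\frac12(\log_2Q)^{1-\xi}$. ∎

## B Model Details

At round $j$, a node with ego-tree $u$ stores the distances $(d(u,z))_{z\in Z_j}$. The children of every word in $Z_j$ belong to $Z_{j-1}$. Each distance is therefore computed from the node's feature and one transport problem, whose costs are the states received from its neighbors.

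These distances determine $r_j(u)$, $\rho_j(u)$ and $\tau_j(u)$. The vector $a_j(u)$ is obtained by mean aggregation, and the fingerprints of earlier rounds are passed toward the root in the same way. Thus (1) is computed in $k$ rounds of message passing.

Store each tree by its distinct subtrees and their child probabilities. Every vocabulary has at most $nN$ words, each with at most $n$ distinct children. Each $\tau_j(u)$ has at most $nN$ nonzero entries, and $F_0(g),\dots,F_k(g)$ together have at most $n$ when $g$ has size at most $n$.

Zero coordinates do not affect the grids, so each grid shift can be drawn and stored when first needed. Pre-training, and encoding a tree of size at most $n$, therefore take a number of real arithmetic operations, floor operations and random draws that is polynomial in $n$, $p$ and $\kappa/\delta$, with logarithms and exponentials counted as single operations.
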